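# The price of an unknown graph: an entropy law for learning to control network-coupled subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ identical linear quadratic Gaussian (LQG) subsystems coupled over a graph. The local dynamics are known, but the graph is drawn from an arbitrary prior with Shannon entropy $H$. Under a stability assumption and a visibility assumption, we show that the smallest total regret over an infinite horizon is $(\kappa+o(1))H$ whenever $H/(n\log n)\to\infty$. The constant $\kappa$ is explicit and depends only on the model of a single subsystem. It is the same for sparse and dense graphs, and it does not depend on the strength of the coupling. A certainty equivalence algorithm that never probes attains this value, and its Thompson sampling counterpart pays twice as much. The growth condition on $H$ cannot be weakened. We also obtain the minimax regret of a class of graphs and the value of side information about the graph.

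## I. Introduction

The operator of a large network often has a good model of each component and only a rough map of the connections. Sudhakara, Mahajan, Nayyar, and Ouyang [1] studied the opposite situation, in which the graph is known and the component model is not. Using the spectral decomposition of [2], they obtained a Thompson sampling algorithm with regret $\tilde{\mathcal O}(n\sqrt T)$ over a horizon $T$. Their algorithm needs the exact graph at every step.

In this paper we ask how much that knowledge is worth. We keep the model of [1], reveal the local dynamics to the operator, and hide the graph.

One might expect the answer to depend on the degrees and the spectrum of the graph, on the strength of the coupling, and on how well the operator probes. To leading order, the prior matters only through its entropy $H$:
$$
\text{optimal total regret}=\kappa H+\mathcal O\big(H^{9/10}(n\log n)^{1/10}+n\log n\big).
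$$
The price per nat $\kappa$ is computed from the Riccati equation of one subsystem. The formula holds for every prior, with no independence, symmetry, or spectral assumption.

For example, consider scalar integrators with unit costs and unit noise, coupled through their states over a uniformly random graph. The optimal total regret is asymptotic to $\frac95(\log 2)\,n^2$, however weak the fixed coupling strength is. A weaker coupling costs less per step and takes correspondingly longer to learn.

*Related work.* For an unstructured LQG system, the optimal regret has order $\sqrt T$ [3]. Sparsity improves the dependence on the dimension [4]. Logarithmic or polylogarithmic regret is possible when the input matrix is known [5] or when optimal feedback excites the unknown parameters [6]. The boundary between the two regimes is studied in [7], [8]. These results concern continuous parameter sets, and their bounds grow with $T$.

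For a finite class of $m$ models, the closest result we know is that of Muehlebach, He, and Jordan [9]. In a much more general nonlinear setting, they bound the regret by a multiple of $\log T+\log m$. The multiplier contains the global input dimension and the inverse separation between models. Both are large here, since the input dimension is proportional to $n$ and two graphs may differ in one edge. For networks we remove both factors and the dependence on $T$, and we determine the leading constant with a matching lower bound.

Our starting point is the classical relation between mutual information and estimation error in Gaussian noise [10], [11]. Bento, Ibrahimi, and Montanari [12] used it to bound from below the time needed to identify an uncontrolled network. Information measures also give lower bounds in adaptive control [13] and bounds of order $\sqrt{HT}$ for Thompson sampling in bandits [14].

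That relation concerns prediction error, and three obstacles separate prediction error from regret. The optimal gain is a nonlinear and nonlocal function of the graph. A policy may probe. Finally, the state is correlated with the current estimation error. We address these using a partition of the set of all graphs, built from spectral sparsification [15] and Maurey's sampling argument [16].

*Organization.* Section II gives the model and Section III recalls the planning solution. Section IV states the algorithms and the results, which are proved in Section V and the Appendix. Section VI contains examples, including one that shows the condition on $H$ is sharp. Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Frobenius norm of a matrix or a linear map is $\|\cdot\|_F$. For a random sequence $\xi$, let $\|\xi\|_T^2=\sum_{t=1}^T\mathbb E\|\xi_t\|_F^2$, with inner product $\langle\cdot,\cdot\rangle_T$. Logarithms are natural. The positive constants $c$ and $C$, and those in $\mathcal O(\cdot)$, depend only on the local model $(A,B,D,E,Q,R,W,q,r)$ defined below.

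## II. Model of network-coupled subsystems

### A. System model

*1) Graph structure.* Fix integers $n\ge2$ and $1\le d\le n$. Let $\mathcal M$ be the set of matrices $M=\frac1d\,\mathrm{Adj}(\mathcal G)$, where $\mathcal G$ is a simple undirected graph on $\{1,\dots,n\}$ with all degrees at most $d$. The choice $d=n$ allows every graph. Each $M\in\mathcal M$ satisfies
$$
\|M\|\le1,\qquad \|M\|_F^2\le n/d. \tag{1}
$$

*2) State and dynamics.* As in [1], the states and controls of the subsystems are the columns of $x_t\in\mathbb R^{d_x\times n}$ and $u_t\in\mathbb R^{d_u\times n}$. The system starts at $x_1=0$ and evolves as
$$
x_{t+1}=Ax_t+Bu_t+z_tM+w_t,\qquad z_t:=Dx_t+Eu_t. \tag{2}
$$
The columns of $w_1,w_2,\dots$ are i.i.d. $\mathcal N(0,W)$.

*3) Per-step cost.* For given polynomials $q$ and $r$,
$$
c(x,u)=\langle x,Qx\,q(M)\rangle+\langle u,Ru\,r(M)\rangle .
$$

### B. Assumptions on the model

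Let $A(\lambda)=A+\lambda D$ and $B(\lambda)=B+\lambda E$.

**(A1)** The matrices $Q,R,W$ are positive definite. For every $\lambda\in[-1,1]$, the pair $(A(\lambda),B(\lambda))$ is stabilizable and $q(\lambda),r(\lambda)>0$.

### C. Admissible policies and performance criterion

The matrix $M$ is drawn from a known prior $p_1$ on $\mathcal M$, independently of the noise. Its entropy is $H=-\sum_Mp_1(M)\log p_1(M)$.

A policy $\pi$ chooses $u_t$ as a function of $x_{1:t}$ and of a random seed that is independent of $M$ and the noise. Let $(x_t^*,u_t^*)$ be the trajectory of the optimal stationary controller that knows $M$, driven by the same noise. The Bayesian regret and the *total regret* are
$$
\mathcal R(T;\pi)=\mathbb E\sum_{t=1}^T\big[c(x_t,u_t)-c(x_t^*,u_t^*)\big],\qquad
\mathcal R(\pi)=\limsup_{T\to\infty}\mathcal R(T;\pi).
$$
The benchmark in [1] is $T$ times the optimal average cost. By (5) below, the two definitions differ by $\mathcal O(n)$ uniformly in $T$, so Theorem 1 holds for both.

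## III. Background on spectral decomposition of the system

Let $f$ be a matrix-valued function on $[-1,1]$. Let $X=\sum_j\lambda_j\psi_j\psi_j^\top$ be symmetric with $\|X\|\le1$, where $\psi_1,\dots,\psi_n$ are orthonormal. Define the linear map
$$
f[X]\,x=\sum_j f(\lambda_j)\,x\,\psi_j\psi_j^\top .
$$
Its operator norm is $\max_j\|f(\lambda_j)\|$.

Let $S(\lambda)$ be the stabilizing solution of the discrete algebraic Riccati equation with data $(A(\lambda),B(\lambda),q(\lambda)Q,r(\lambda)R)$. Define
$$
\begin{aligned}
\Psi(\lambda)&=r(\lambda)R+B(\lambda)^\top S(\lambda)B(\lambda), &
G(\lambda)&=-\Psi(\lambda)^{-1}B(\lambda)^\top S(\lambda)A(\lambda),\\
F(\lambda)&=A(\lambda)+B(\lambda)G(\lambda), &
\Gamma(\lambda)&=D+EG(\lambda).
\end{aligned} \tag{3}
$$
By (A1) and the implicit function theorem, these functions are smooth on a neighborhood of $[-1,1]$. In this notation the planning solution of [2], [1, Theorem 1] is $u_t^*=G[M]x_t^*$.

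For any policy, define
$$
v_t=u_t-G[M]x_t,\qquad y_t=x_t-x_t^*,\qquad \mathcal L_T=\langle v,\Psi[M]v\rangle_T .
$$
The following identity is standard.

**Proposition 1.** *For every policy,*
$$
\mathcal R(\pi)=\lim_{T\to\infty}\mathcal L_T\in[0,\infty]
\qquad\text{and}\qquad
\|y\|_T^2+\|v\|_T^2\le C\mathcal L_T. \tag{4}
$$

*Proof.* We have $y_{t+1}=F[M]y_t+B[M]v_t$, and the powers of $F(\lambda)$ decay geometrically, uniformly in $\lambda$. This gives the inequality.

If some $u_t$ has infinite second moment, both sides of the identity are infinite. Otherwise, completing the square gives
$$
\mathbb E\sum_{t=1}^Tc(x_t,u_t)=T\,\mathbb E\langle w_1,S[M]w_1\rangle+\mathcal L_T-\mathbb E\langle x_{T+1},S[M]x_{T+1}\rangle . \tag{5}
$$
If $\mathcal L_T$ is bounded, then $\mathbb E\|y_t\|_F^2\to0$ while $\mathbb E\|x_t^*\|_F^2\le Cn$. The identity follows by subtracting (5) for the oracle.

Conversely, if $\mathcal R(\pi)<\infty$, then $\|x\|_T^2$ grows at most linearly. The last term of (5) is then bounded along a subsequence, so $\mathcal L_T$ is bounded. ∎

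## IV. Learning for network-coupled subsystems with an unknown graph

### A. Simplifying assumptions

**(A2)** $\Gamma(\lambda)\ne0$ for all $\lambda\in[-1,1]$.

**(A3)** $\delta:=\max_{|\lambda|\le1}\|F(\lambda)\|+2\max_{|\lambda|\le1}\|\Gamma(\lambda)\|<1$.

Assumption (A2) says that optimal feedback does not make a subsystem invisible to its neighbors. It holds whenever $E=0$ and $D\neq0$.

Assumption (A3) plays the role of the mutual stability assumption (A8) of [1]. If the operator applies $u_t=G[X]x_t$ with $X$ symmetric and $\|X\|\le1$, then
$$
x_{t+1}=F[X]x_t+(\Gamma[X]x_t)(M-X)+w_t. \tag{6}
$$
By (A3), this closed-loop map has norm at most $\delta$.

The subsystems may be open-loop unstable. Suppose that $(A,B)$ is stabilizable, $q(0),r(0)>0$, and $\Gamma(0)\ne0$. In coordinates where $S(0)=I$ we have $\|F(0)\|<1$. The assumptions therefore hold once $M$ is multiplied by a small enough coupling strength, which can be chosen independently of $n$ and $d$.

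### B. Prior and posterior beliefs

Under any policy, the posterior after observing $x_{1:t}$ is
$$
p_t(M)\propto p_1(M)\exp\Big(-\frac12\sum_{s<t}\big\|W^{-1/2}(x_{s+1}-Ax_s-Bu_s-z_sM)\big\|_F^2\Big).
$$

### C. The learning algorithms

Let $\varepsilon_0>0$ be a sufficiently small constant that depends only on the local model. Set
$$
\varepsilon=\min\big\{\varepsilon_0,\ (n\log n/H)^{1/5}\big\},\qquad b=\lceil\varepsilon^{-4}d\log n\rceil .
$$
Episode $k\ge1$ has length $\ell_k=b+k$ and consists of the times $t_k\le t<t_{k+1}$, where $t_0=t_1=1$. Throughout episode $k$ the operator applies
$$
u_t=G[\tilde M_k]\,x_t .
$$
We consider two choices of $\tilde M_k$.

- **Certainty equivalence (CE):** $\tilde M_k$ is the mean of $p_{t_{k-1}}$.
- **Thompson sampling (TS):** $\tilde M_k$ is a fresh sample from $p_{t_{k-1}}$.

Both use the posterior from the start of the previous episode. Neither adds probing noise or depends on a horizon.

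### D. Regret bounds

Let $\Sigma=\sum_{i\ge0}F(0)^iW(F(0)^i)^\top$ and let $G'=\frac{dG}{d\lambda}(0)$. Define
$$
\alpha=\operatorname{Tr}\big(\Psi(0)\,G'\,\Sigma\, G'^\top\big),\qquad
\beta=\operatorname{Tr}\big(W^{-1}\Gamma(0)\,\Sigma\,\Gamma(0)^\top\big),\qquad
\kappa=\frac{2\alpha}{\beta}. \tag{7}
$$
By (A2), $\beta>0$. Let $\omega(H)=H^{9/10}(n\log n)^{1/10}+n\log n$.

**Theorem 1.** *Under (A1)–(A3), the following hold for all $n$ and $d$ and every prior on $\mathcal M$.*

1. *Every policy satisfies $\mathcal R(\pi)\ge\kappa H-C\omega(H)$.*
2. *$|\mathcal R(\mathrm{CE})-\kappa H|\le C\omega(H)$.*
3. *$|\mathcal R(\mathrm{TS})-2\kappa H|\le C\omega(H)$.*

Write $\mathcal R(\pi;M)$ for the total regret when the coupling matrix is $M$.

**Corollary 1.** *For every nonempty class $\mathcal C\subseteq\mathcal M$,*
$$
\inf_\pi\max_{M\in\mathcal C}\mathcal R(\pi;M)=\kappa\log|\mathcal C|+\mathcal O\big(\omega(\log|\mathcal C|)\big).
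$$

**Corollary 2.** *Suppose that the operator is told, before time $1$, the value of a random variable $Y$ such that $(M,Y)$ is independent of the noise. Then the optimal total regret decreases by $\kappa I(M;Y)+\mathcal O(\omega(H))$.*

The proofs are in Section V.

**Remark 1.** The constant $\alpha$ is the regret per step caused by one unit of squared error in $M$. The constant $\beta/2$ is the information per step that the same error reveals. Both are evaluated at $\lambda=0$, which is the auxiliary system of [1], even though $M$ may have full rank and eigenvalues of order one. Rescaling the coupling multiplies $\alpha$ and $\beta$ by the same factor and leaves $\kappa$ unchanged.

**Remark 2.** The lower bound covers all policies, so probing cannot improve the leading term. Corollary 2 is a control counterpart of Kelly's theorem [17], in which the value of side information to a gambler is its mutual information with the outcome.

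## V. Regret analysis

Let $V^2=H+\varepsilon^{-5}n\log n$. The choice of $\varepsilon$ gives $\sqrt\varepsilon\,V^2\le2\varepsilon_0^{-9/2}\omega(H)$. It therefore suffices to prove Theorem 1 with error $C\sqrt\varepsilon\,V^2$. In the analysis the constants do not depend on $\varepsilon_0$, which is taken small relative to them. We repeatedly use
$$
bn/d\le C\varepsilon V^2,\qquad \sqrt n\le C\varepsilon V,\qquad 1/b\le\varepsilon .
$$

### A. A partition of the set of graphs

The first lemma says that a short description of a graph confines the remaining uncertainty to directions on which the graph acts almost as zero.

**Lemma 1.** *The set $\mathcal M$ has a partition into at most $\exp(C\varepsilon^{-4}n\log n)$ cells such that any $M,M',M''$ in one cell satisfy*
$$
\|M-M'\|\le\varepsilon,\qquad \|(M-M')M''\|_F\le3\varepsilon\|M-M'\|_F. \tag{8}
$$

*Proof.* We use the following form of [15, Theorem 1.1]. For $\eta\in(0,1]$, every graph on $n$ nodes with Laplacian $L$ has a reweighted subgraph with at most $Cn/\eta^2$ edges whose Laplacian satisfies $L\preceq\tilde L\preceq(1+\eta)L$.

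Take $\eta=\varepsilon/10$. Since $\|L\|\le2d$, both $\tilde L-L$ and its diagonal part have norm at most $2\eta d$. The two adjacency matrices therefore differ by at most $4\eta d$ in norm. The weights are at most $4d$, and rounding them down to multiples of $\eta d/n$ adds an error of at most $\eta d$.

Thus every $M$ is within $\varepsilon/2$ of one of at most $(Cn^3/\eta)^{Cn/\eta^2}$ matrices. Assigning such a matrix to each $M$ gives a coarse partition that satisfies the first inequality.

Now fix an element $M_0$ of each coarse cell. For $M$ in that cell, each row of $MM_0$ is a convex combination of zero and the $n$ rows of $M_0$. These vectors have squared norm at most $1/d$. An average of $s=\lceil\varepsilon^{-4}\rceil$ independent draws from the convex combination has mean squared error at most $1/(sd)$. Hence some average of $s$ of the vectors is within $\varepsilon^2/\sqrt d$ of the row.

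Record one such average for each row. There are at most $(n+1)^{sn}$ possible records, and we split each coarse cell according to the record. The total number of cells is as claimed.

Let $M$ and $M'$ have the same record, and let $a$ be a row of $M-M'$ with $j$ nonzero entries. Then $\|a\|^2=j/d^2$, and
$$
\|aM_0\|\le2\varepsilon^2d^{-1/2},\qquad \|aM_0\|\le j\,d^{-3/2}.
$$
The first bound comes from the record and the second from the triangle inequality. Their product gives $\|aM_0\|^2\le2\varepsilon^2\|a\|^2$. Summing over rows and using $\|M''-M_0\|\le\varepsilon$ proves (8). ∎

### B. Information and regret in terms of the estimation error

Let $Z$ be the cell that contains $M$, so that $H(Z)\le C\varepsilon V^2$. The variable $Z$ is used only in the analysis.

We divide time into the episodes of Section IV-C for every policy. Let $\mathcal F_k$ be generated by the whole seed and $x_{1:t_k}$, and let $\mathcal H_k$ be generated by $\mathcal F_k$ and $Z$. For $t$ in episode $k$, define an earlier and a later estimation error,
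$$
\Delta_t^-=M-\mathbb E[M\mid\mathcal H_{k-1}],\qquad
\Delta_t^+=M-\mathbb E[M\mid\mathcal H_{k+1}].
$$
From now on, $T=t_{K+1}-1$ is the end of an episode. Set
$$
\mathcal E_T=\|\Delta^-\|_T^2,\qquad
\mathcal I_T=I(M;\mathcal F_{K+1}\mid Z),\qquad
U^2=\mathcal L_T+\mathcal E_T+V^2 .
$$

**Lemma 2.** *For every policy with $\mathcal L_T<\infty$, we have $\mathcal I_T=\frac\beta2\mathcal E_T+\mathcal O(\varepsilon U^2)$.*

**Lemma 3.** *For every policy with $\mathcal L_T<\infty$, we have $\mathcal L_T\ge\alpha\mathcal E_T-C\sqrt\varepsilon\,U^2$.*

**Lemma 4.** *Let $\gamma=1$ for CE and $\gamma=2$ for TS. Under either algorithm, $U\le CV$ and $\mathcal L_T=\gamma\alpha\mathcal E_T+\mathcal O(\sqrt\varepsilon\,V^2)$.*

These lemmas are proved in the Appendix.

### C. Proof of Theorem 1

For part 1 we may assume $\mathcal R(\pi)\le\kappa H$, so that $\mathcal L_T\le\kappa H$ for all $T$. Since $\mathcal I_T\le H$, Lemma 2 gives
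$$
\mathcal E_T\le 2H/\beta+C\varepsilon(\mathcal E_T+V^2).
$$
For small $\varepsilon_0$ it follows that $U\le CV$ for all $K$. By Lemma 4, the same bound holds for CE and TS.

In all three cases $\mathcal E_T$ is bounded in $K$, so $\mathbb E[M\mid\mathcal H_k]\to M$ in mean square. Since $\mathcal M$ is finite, Fano's inequality gives $H(M\mid\mathcal H_k)\to0$. Hence $\mathcal I_T\to H-H(Z)$, and Lemma 2 yields
$$
\lim_{K\to\infty}\mathcal E_T=2H/\beta+\mathcal O(\varepsilon V^2).
$$
Substituting this in Lemmas 3 and 4 and applying Proposition 1 proves all three parts. ∎

### D. Proofs of the corollaries

By Proposition 1, the total Bayesian regret is the prior average of $\mathcal R(\pi;M)\ge0$. The uniform prior on $\mathcal C$ gives the lower bound in Corollary 1.

For the upper bound, consider those vectors $(\mathcal R(\pi;M))_{M\in\mathcal C}$ whose entries are all finite. They form a nonempty set by Theorem 1, and the set is convex because policies can be mixed. The separating hyperplane theorem gives a prior $p$ under which each such vector has average at least the minimax value $\mathcal R^\circ$.

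Run CE for the prior $(1-\eta)p+\eta\,\mathrm{Unif}(\mathcal C)$. This prior has full support on $\mathcal C$, so the resulting regret vector is finite. Therefore
$$
(1-\eta)\mathcal R^\circ\le\kappa\log|\mathcal C|+C\omega(\log|\mathcal C|).
$$
Letting $\eta\to0$ proves Corollary 1.

For Corollary 2, apply Theorem 1 to the conditional law of $M$ given $Y$. Then average over $Y$, using that $\omega$ is concave and increasing. ∎

## VI. Some examples

### A. A randomly wired mean-field system

Let $d=n$, and let each edge be present independently with fixed probability $p\in(0,1)$. Then $H=\binom n2h(p)$, where $h$ is the binary entropy. The optimal total regret is $(\kappa+o(1))h(p)n^2/2$.

Take scalar subsystems with $A=B=Q=R=1$, $E=0$, $q=r=1$, and $W=\sigma_w^2$. With $a=1+\lambda D$, the Riccati equation is $S^2-a^2S-1=0$. Also $G=-aS/(1+S)$ and $F=a/(1+S)$. Since $S\ge a^2$, we have $|F|\le\frac12$, so (A1)–(A3) hold for $0<|D|<\frac14$.

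At $\lambda=0$, $S$ is the golden ratio $\varphi$, $\Psi=\varphi^2$, and $G'=-3D/(\sqrt5\varphi)$. Therefore
$$
\kappa=\tfrac{18}{5}\,\sigma_w^2
$$
for every such $D$. The case $p=\frac12$ and $\sigma_w=1$ is the example in the introduction.

### B. Sparse networks and networks with communities

For a uniformly random $d$-regular graph with $d\to\infty$ and $d=o(\sqrt n)$, the enumeration in [18] gives $H\sim\frac{nd}2\log\frac nd$. The optimal total regret per subsystem is thus $(\kappa+o(1))\frac d2\log\frac nd$.

Now take a dense stochastic block model with a fixed number of hidden communities and fixed edge probabilities in $(0,1)$. The graph has entropy of order $n^2$, while the labels have entropy $\mathcal O(n)$. By Corollary 2, revealing the communities does not change the leading term of the regret.

### C. A network with entropy of order $n\log n$

**Proposition 2.** *There is a scalar model satisfying (A1)–(A3), with $\kappa>0$, that has the following property. Whenever $2d$ divides $n$, some prior on $\mathcal M$ has $H\ge\frac12n\log(n/d)-Cn$ and optimal total regret zero.*

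*Proof.* Take $A=B=Q=R=W=1$, $E=0$, and $q=1$. Let $g(a,\rho)$ be the optimal gain for the dynamics $ax+u$ and the cost $x^2+\rho u^2$. We have $g(1,\rho)=-2/(1+\sqrt{1+4\rho})$, so $\partial_\rho g(1,1)\ne0$. For small $D>0$ there are thus $\rho_\pm=1+\mathcal O(D)$ with $g(1\pm D,\rho_\pm)=g(1,1)$.

Let $r$ be the quadratic with values $\rho_-,1,\rho_+$ at $-1,0,1$, plus the term $\eta\lambda(1-\lambda^2)$. Choose $\eta\in\{0,D\}$ so that $G'\ne0$. For small $D$ the assumptions hold, $\kappa>0$, and $G(-1)=G(0)=G(1)$.

Let the prior be uniform on disjoint unions of $m=n/(2d)$ copies of the complete bipartite graph $K_{d,d}$. There are $n!/\big(2^m(d!)^{2m}m!\big)$ such graphs, which gives the entropy bound. Their coupling matrices have spectrum in $\{-1,0,1\}$. The policy $u_t=G(0)x_t$ therefore coincides with the oracle. ∎

Thus the term $n\log n$ in Theorem 1 cannot be reduced, even along sequences with $d\to\infty$.

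## VII. Conclusion

Once the entropy of the graph is much larger than $n\log n$, each nat of it costs an optimal operator the same amount $\kappa$. Certainty equivalence attains this price, and Thompson sampling doubles it.

The result has several limitations. It assumes known local dynamics and the contraction condition (A3). The algorithms use the exact posterior, and we make no claim that it can be computed efficiently. We also do not claim that the exponent $9/10$ is optimal. A natural next step is to combine this setting with that of [1], so that the graph and the local dynamics are both unknown.

## Appendix: Regret analysis

### A. Preliminary results

**Lemma 5.** *Let $f$ be one of $G,\Psi,\Psi^{-1}$, and let $X,X'$ be symmetric with norm at most one.*

*(a) We have $\|f[X]x-f(0)x\|_F\le C\|xX\|_F$. For symmetric $\Theta$, the map $x\mapsto(f[X]x-f(0)x)\Theta$ has Frobenius norm at most $C\|\Theta X\|_F$.*

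*(b) Let $\Theta=X-X'$ and $\mathcal Tx=f[X]x-f[X']x-f'(0)x\Theta$. Then*
$$
\|\mathcal T\|\le C\|\Theta\|,\qquad \|\mathcal T\|_F\le C\big(\|\Theta X\|_F+\|\Theta^2\|_F\big).
$$

*Proof.* Part (a) follows by expanding in the eigenbasis of $X$ and using $\|f(\lambda)-f(0)\|_F\le C|\lambda|$.

For (b), extend $f$ to a smooth, compactly supported function, and write $f(\lambda)=\int e^{i\xi\lambda}\hat f(\xi)\,d\xi$. Then $f[X]=\int e^{i\xi X}\otimes\hat f(\xi)\,d\xi$. The first bound follows from $\|e^{i\xi X}-e^{i\xi X'}\|\le|\xi|\,\|\Theta\|$.

Let $(\lambda_j,\psi_j)$ and $(\lambda_l',\psi_l')$ be the eigenpairs of $X$ and $X'$. In these two bases, block $(j,l)$ of $\mathcal T$ is
$$
\big[f(\lambda_j)-f(\lambda_l')-f'(0)(\lambda_j-\lambda_l')\big]\,\psi_j^\top\psi_l' .
$$
Its norm is at most
$$
C(|\lambda_j|+|\lambda_l'|)\,|\lambda_j-\lambda_l'|\,|\psi_j^\top\psi_l'|
=C\big(|\psi_j^\top X\Theta\psi_l'|+|\psi_j^\top\Theta X'\psi_l'|\big).
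$$
Sum the squares and use $\Theta X'=\Theta X-\Theta^2$. ∎

Call a sequence of matrices or linear maps *delayed* if its operator norms are at most $C$ and its values in episode $k$ are determined by $(M,\mathcal F_{k-1})$.

**Lemma 6.** *(a) Delayed linear maps $\mathcal T_t$ satisfy $\|\mathcal Tx^*\|_T\le C\|\mathcal T\|_T+C\sqrt n$. Under CE or TS, the same holds with $x$ in place of $x^*$.*

*(b) For delayed symmetric matrices $\Theta_t$ and a fixed matrix $L$ determined by the local model,*
$$
\|Lx^*\Theta\|_T=\operatorname{Tr}(L\Sigma L^\top)^{1/2}\,\|\Theta\|_T+\mathcal O\big(\|\Theta M\|_T+\sqrt n\big).
$$

*Proof.* For $t$ in episode $k$, let $m(t)=t-t_{k-1}$. Then $m(t)=t-1$ for $k=1$ and $m(t)\ge\ell_{k-1}$ for $k\ge2$. Hence $\sum_t\delta^{2m(t)}\le C$.

Write $x_t^*=F[M]^{m(t)}x^*_{t_{k-1}}+\tilde x_t$. The first term has $\|\cdot\|_T$-norm at most $C\sqrt n$. Given $(M,\mathcal F_{k-1})$, the second term is centered Gaussian with covariance at most $CI$. This proves (a) for $x^*$.

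Under CE or TS, both $\tilde M_{k-1}$ and $\tilde M_k$ are $\mathcal F_{k-1}$-measurable. By (6), the same argument applies to $x$.

For (b), let $(\lambda_j,\psi_j)$ be the eigenpairs of $M$. The vectors $\tilde x_t\psi_j$ are conditionally independent, so
$$
\mathbb E\big[\|L\tilde x_t\Theta_t\|_F^2\mid M,\mathcal F_{k-1}\big]=\sum_j\sigma_{m(t)}(\lambda_j)^2\|\Theta_t\psi_j\|^2,
$$
where $\sigma_m(\lambda)^2=\sum_{0\le i<m}\|LF(\lambda)^iW^{1/2}\|_F^2$. We have
$$
\sigma_\infty(0)^2=\operatorname{Tr}(L\Sigma L^\top),\qquad
|\sigma_m(\lambda)-\sigma_\infty(0)|\le C(|\lambda|+\delta^m). \tag{9}
$$
The triangle inequality and $\|\Theta_t\|_F^2\le Cn$ complete the proof. ∎

The next lemma is a standard restricted eigenvalue bound, in a form that allows an arbitrary mean. Call $a\in\mathbb R^n$ *sparse* if it has at most $s=\min\{n,2d\lceil1/\varepsilon\rceil\}$ nonzero entries.

**Lemma 7.** *Let $\ell\ge b$. Let $X$ be a $d_x\ell\times n$ matrix with jointly Gaussian entries such that $\operatorname{var}(Xa)\preceq C\|a\|^2I$ for all $a$. With probability at least $1-\varepsilon$, every sparse $a$ satisfies*
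$$
\|Xa\|^2\ge\operatorname{Tr}\operatorname{var}(Xa)-\varepsilon\ell\|a\|^2 .
$$

*Proof.* Fix a support $J$ of size $s$. Let $P$ be the projection onto the orthogonal complement of $\{\mathbb EXa:a\in\mathbb R^J\}$. For a unit vector $a\in\mathbb R^J$, the vector $PXa$ is centered Gaussian. Moreover $\|Xa\|\ge\|PXa\|$ and $\mathbb E\|PXa\|^2\ge\operatorname{Tr}\operatorname{var}(Xa)-Cs$.

By Bernstein's inequality, $\|PXa\|^2$ deviates from its mean by more than $\varepsilon\ell/4$ with probability at most $2e^{-c\varepsilon^2\ell}$. The deviation is a quadratic form in $a$. Its supremum in absolute value over the sphere is at most twice its maximum over a $\frac14$-net, which can be chosen with at most $9^s$ points.

A union bound over nets and supports gives failure probability at most $2(9n)^se^{-c\varepsilon^2\ell}$. Since $\ell\ge\varepsilon^{-4}d\log n$ and $s\le4d/\varepsilon$, for small $\varepsilon_0$ this is at most $\varepsilon$, and also $Cs\le\varepsilon\ell/2$. ∎

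For $t$ in episode $k$, let $\Xi_t^\pm=M-\mathbb E[M\mid\mathcal F_{k\pm1}]$. These are the estimation errors when $Z$ is not revealed.

**Lemma 8.** *The following hold for every policy with $\mathcal L_T<\infty$.*

*(a) $\|\Delta_t^\pm\|\le\varepsilon$ and $\|\Delta^-M\|_T\le C\varepsilon\|\Delta^-\|_T$.*

*(b) $\|\Delta^+\|_T^2\le\|\Delta^-\|_T^2\le(1+2\varepsilon)\|\Delta^+\|_T^2+C\varepsilon V^2$, and likewise for $\Xi^\pm$.*

*(c) If $\xi_t$ is square integrable and $\mathcal H_{k+1}$-measurable for $t$ in episode $k$, then*
$$
\|\xi\Delta^-\|_T^2=\|\xi\Delta^+\|_T^2+\|\xi(\Delta^--\Delta^+)\|_T^2 .
$$

*(d) With $\bar z=W^{-1/2}z$,*
$$
\|\bar z\Delta^+\|_T^2\le2\mathcal I_T\le\|\bar z\Delta^-\|_T^2,\qquad
\|\bar z\,\Xi^+\|_T^2\le2I(M;\mathcal F_{K+1}).
$$

*Proof.* (a) Let $M'$ be a conditionally independent copy of $M$ given $\mathcal H_{k\pm1}$. It lies in the same cell as $M$, and $\Delta_t^\pm$ is the average of $M-M'$ over $M'$. Apply Jensen's inequality, (8), and $\mathbb E\|M-M'\|_F^2=2\mathbb E\|\Delta_t^\pm\|_F^2$.

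(b) The first inequality holds because conditioning reduces mean squared error. By (1), the first two episodes contribute at most $Cbn/d$ to $\|\Delta^-\|_T^2$. The value of $\Delta^-$ in episode $k+2$ equals that of $\Delta^+$ in episode $k$, and $\ell_{k+2}\le(1+2\varepsilon)\ell_k$.

(c) The difference $\Delta_t^--\Delta_t^+$ is $\mathcal H_{k+1}$-measurable, and $\mathbb E[\Delta_t^+\mid\mathcal H_{k+1}]=0$.

(d) Let $\zeta$ be a square integrable vector and $g$ an independent standard Gaussian vector. By [11],
$$
2I(\zeta;\zeta+g)=\int_0^1\mathbb E\big\|\zeta-\mathbb E[\zeta\mid\sqrt\tau\,\zeta+g]\big\|^2\,d\tau ,
$$
and the integrand is nonincreasing. Twice the information therefore lies between the mean squared errors after and before the observation.

Apply this to $\zeta=\bar z_tM$ given the seed and $x_{1:t}$, with or without $Z$, and sum over $t$ by the chain rule. Using the earlier estimate of $M$ increases the first-mentioned upper bound, and using the later estimate decreases the lower bound. ∎

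Below, $\|\xi\|_{(k)}^2$ denotes the sum of $\|\xi_t\|_F^2$ over episode $k$, without expectation.

### B. Proof of Lemma 2

*1) The earlier error.* By (4) and Lemma 8(a), both $\|y\Delta^-\|_T$ and $\|\Delta^-M\|_T$ are at most $C\varepsilon U$. Since $x=x^*+y$ and $\Delta^-$ is delayed, Lemma 6 gives
$$
\|Lx\Delta^-\|_T^2=\operatorname{Tr}(L\Sigma L^\top)\,\mathcal E_T+\mathcal O(\varepsilon U^2),\qquad
\|x\Delta^-M\|_T\le C\varepsilon U. \tag{10}
$$

Next write
$$
u-G(0)x=\big(v+(G[M]-G(0))y\big)+(G[M]-G(0))x^*,
$$
and multiply on the right by $\Delta^-$. Bound the first part using $\|\Delta_t^-\|\le\varepsilon$, and the second using Lemmas 5(a) and 6(a). Together with Lemma 8(c), this gives
$$
\|(u-G(0)x)\Delta^+\|_T\le\|(u-G(0)x)\Delta^-\|_T\le C\varepsilon U. \tag{11}
$$

*2) The later error.* Fix an episode $k$. Let $M'$ be a conditionally independent copy of $M$ given $\mathcal H_{k+1}$, and let $\Theta=M-M'$. The columns of $\Theta$ are sparse, and (8) applies.

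Condition on $(M,\mathcal F_{k-1})$ and stack the matrices $x_t^*$ of episode $k$ into $X$. This matrix satisfies the hypotheses of Lemma 7, because it is the output of a stable linear filter driven by the noise. By (9) with $L=I$,
$$
\operatorname{Tr}\operatorname{var}(Xa)\ge\ell_k\big(\operatorname{Tr}\Sigma\,\|a\|^2-C\|a\|\,\|Ma\|\big)-C\|a\|^2 .
$$

Let $\mathcal B$ be the failure event of Lemma 7. Outside $\mathcal B$, summing over the columns of $\Theta$ and using (8) gives
$$
\|x^*\Theta\|_{(k)}^2\ge\ell_k(\operatorname{Tr}\Sigma-C\varepsilon)\|\Theta\|_F^2 .
$$
Since $x^*=x-y$ and $\|\Theta\|\le\varepsilon$, we always have
$$
\ell_k(\operatorname{Tr}\Sigma-C\varepsilon)\|\Theta\|_F^2
\le(1+\varepsilon)\|x\Theta\|_{(k)}^2+2\varepsilon\|y\|_{(k)}^2+C\ell_k\mathbf 1_{\mathcal B}\|\Theta\|_F^2. \tag{12}
$$

The event $\mathcal B$ may be correlated with $M'$, so we symmetrize. Let $\hat M=\mathbb E[M\mid\mathcal H_{k-1}]$. Let $\chi$ be $2$, $1$, or $0$ according as $\|M'-\hat M\|_F$ is smaller than, equal to, or larger than $\|M-\hat M\|_F$.

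The pair $(M,M')$ is exchangeable given $\mathcal H_{k+1}$. Multiplication by $\chi$ therefore leaves the expectations of $\|\Theta\|_F^2$ and $\|x\Theta\|_{(k)}^2$ unchanged. These expectations are $2\mathbb E\|\Delta^+_{t_k}\|_F^2$ and $2\mathbb E\|x\Delta^+\|_{(k)}^2$.

When $\chi>0$, we have $\|\Theta\|_F\le2\|\Delta^-_{t_k}\|_F$. Since $\mathbb P(\mathcal B\mid M,\mathcal F_{k-1})\le\varepsilon$, it follows that
$$
\mathbb E\big[\chi\mathbf 1_{\mathcal B}\|\Theta\|_F^2\big]\le8\varepsilon\,\mathbb E\|\Delta^-_{t_k}\|_F^2 .
$$
Multiply (12) by $\chi$, take expectations, sum over $k$, and apply Lemma 8(b). We obtain
$$
\|x\Delta^+\|_T^2\ge\operatorname{Tr}\Sigma\;\mathcal E_T-C\varepsilon U^2 .
$$

Comparing this with (10) for $L=I$ through Lemma 8(c) gives
$$
\|x(\Delta^--\Delta^+)\|_T^2\le C\varepsilon U^2. \tag{13}
$$
A second use of Lemma 8(c), with $\xi=Lx$, now gives
$$
\|Lx\Delta^\pm\|_T^2=\operatorname{Tr}(L\Sigma L^\top)\,\mathcal E_T+\mathcal O(\varepsilon U^2). \tag{14}
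$$

*3) The information.* We have $z=\Gamma(0)x+E(u-G(0)x)$. By (11) and (14) with $L=W^{-1/2}\Gamma(0)$,
$$
\|\bar z\Delta^\pm\|_T^2=\beta\mathcal E_T+\mathcal O(\varepsilon U^2). \tag{15}
$$
Lemma 8(d) completes the proof. ∎

### C. Proof of Lemma 3

Let $\hat M_t=M-\Delta_t^-$ and
$$
\rho_t=G[M]x_t-G[\hat M_t]x_t-G'x_t\Delta_t^- .
$$
By Lemmas 5(b) and 8(a), $\rho_t=\mathcal T_tx_t$ for delayed maps with $\|\mathcal T_t\|\le C\varepsilon$ and $\|\mathcal T\|_T\le C\varepsilon U$. Writing $x=x^*+y$ and applying Lemma 6(a) gives $\|\rho\|_T\le C\varepsilon U$.

Now decompose
$$
v_t=\big[u_t-G[\hat M_t]x_t-G'x_t(\Delta_t^--\Delta_t^+)\big]-G'x_t\Delta_t^+-\rho_t .
$$
The bracket is $\mathcal H_{k+1}$-measurable. It is therefore orthogonal to $\phi_t=\Psi(0)G'x_t\Delta_t^+$, which has conditional mean zero. By (14),
$$
\langle v,\phi\rangle_T=-\alpha\mathcal E_T+\mathcal O(\varepsilon U^2).
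$$

By (10) and (13), $\|\phi M\|_T\le C\sqrt\varepsilon\,U$. Lemma 5(a) and (14) then give
$$
\langle\phi,\Psi^{-1}[M]\phi\rangle_T=\alpha\mathcal E_T+\mathcal O(\sqrt\varepsilon\,U^2).
$$
Finally, since $\Psi[M]$ is positive definite,
$$
\mathcal L_T\ge-2\langle v,\phi\rangle_T-\langle\phi,\Psi^{-1}[M]\phi\rangle_T\ge\alpha\mathcal E_T-C\sqrt\varepsilon\,U^2 .\qquad∎
$$

### D. Proof of Lemma 4

The algorithms do not know $Z$. The main step is to show that knowing it would barely change the posterior mean.

*1) Excitation.* Condition on $(M,\mathcal F_{k-1})$ and stack the matrices $z_t=\Gamma[\tilde M_k]x_t$ of episode $k$. By (6), the result satisfies the hypotheses of Lemma 7.

Let $(\tilde\lambda_j,\tilde\psi_j)$ be the eigenpairs of $\tilde M_k$. For $t\ge2$, the noise $w_{t-1}$ alone contributes
$$
\sum_j\|\Gamma(\tilde\lambda_j)W^{1/2}\|_F^2\,(\tilde\psi_j^\top a)^2\ge c\|a\|^2
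$$
to $\operatorname{Tr}\operatorname{var}(z_ta)$, by (A2). Hence, with a smaller $c$, the statement
$$
\|za\|_{(k)}^2\ge c\,\ell_k\|a\|^2\quad\text{for all sparse }a \tag{16}
$$
fails with conditional probability at most $\varepsilon$.

The event $\mathcal B_k$ that (16) fails is $\mathcal F_{k+1}$-measurable. Since the conditional mean minimizes squared error,
$$
\mathbb E\big[\mathbf 1_{\mathcal B_k}\|\Xi_{t_k}^+\|_F^2\big]
\le\mathbb E\big[\mathbf 1_{\mathcal B_k}\|\Xi_{t_k}^-\|_F^2\big]
\le\varepsilon\,\mathbb E\|\Xi_{t_k}^-\|_F^2. \tag{17}
$$

*2) Bounding $U$.* Outside $\mathcal B_k$, apply (16) to the columns of the difference of two independent samples from the law of $M$ given $\mathcal F_{k+1}$. With (17) and Lemma 8(d), this gives
$$
\|\Xi^+\|_T^2\le C\|\bar z\,\Xi^+\|_T^2+\varepsilon\|\Xi^-\|_T^2\le CH+\varepsilon\|\Xi^-\|_T^2 .
$$
By Lemma 8(b), $\mathcal E_T\le\|\Xi^-\|_T^2\le CV^2$.

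For $t$ in episode $k$, let $\Theta_t=M-\tilde M_k$. Then $\|\Theta\|_T^2=\gamma\|\Xi^-\|_T^2$. Since $v_t=(G[\tilde M_k]-G[M])x_t$, Lemmas 5(b) and 6(a) give $\|v\|_T\le CV$. Thus $U\le CV$.

*3) The effect of revealing $Z$.* Let
$$
N_t=\Xi_t^+-\Delta_t^+=\mathbb E[M\mid\mathcal H_{k+1}]-\mathbb E[M\mid\mathcal F_{k+1}].
$$
Orthogonality, Lemma 8(d), and (15) give
$$
\begin{aligned}
\|\bar zN\|_T^2&=\|\bar z\,\Xi^+\|_T^2-\|\bar z\Delta^+\|_T^2\\
&\le2I(M;\mathcal F_{K+1})-2\mathcal I_T+C\varepsilon V^2\\
&\le2H(Z)+C\varepsilon V^2\le C\varepsilon V^2 .
\end{aligned}
$$

The columns of $N_t$ need not be sparse. We extend (16) to them by sampling, as in the transfer principle of [19]. Let $m=\lceil1/\varepsilon\rceil$. Given $\mathcal H_{k+1}$, draw independently $M_1,\dots,M_m$ from the law of $M$ given $\mathcal H_{k+1}$, and $M_1',\dots,M_m'$ from its law given $\mathcal F_{k+1}$.

The matrix $\bar N=\frac1m\sum_i(M_i-M_i')$ has sparse columns and conditional mean $N_t$. For $t$ in episode $k$,
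$$
\mathbb E\|\bar z_t\bar N\|_F^2=\mathbb E\|\bar z_tN_t\|_F^2+\tfrac1m\big(\mathbb E\|\bar z_t\Delta_t^+\|_F^2+\mathbb E\|\bar z_t\Xi_t^+\|_F^2\big).
$$
Outside $\mathcal B_k$, apply (16) to $\bar N$ and use Jensen's inequality. On $\mathcal B_k$, use $N_t=\mathbb E[\Xi_t^+\mid\mathcal H_{k+1}]$ and (17). Summing over episodes,
$$
\|N\|_T^2\le C\|\bar zN\|_T^2+CH/m+\varepsilon\|\Xi^-\|_T^2\le C\varepsilon V^2 .
$$

Hence $\|\Xi^+\|_T^2=\|\Delta^+\|_T^2+\|N\|_T^2\le\mathcal E_T+C\varepsilon V^2$. By orthogonality and Lemma 8(b),
$$
\|\Xi^--\Delta^-\|_T^2=\|\Xi^-\|_T^2-\mathcal E_T\le C\varepsilon V^2. \tag{18}
$$

*4) Decomposing the model error.* We construct delayed symmetric matrices $\Theta^\circ_t$ such that
$$
\|\Theta_t^\circ\|\le2\varepsilon,\qquad
\|\Theta^\circ\|_T^2=\gamma\mathcal E_T,\qquad
\|\Theta^\circ M\|_T\le C\varepsilon V,\qquad
\|\Theta-\Theta^\circ\|_T\le C\sqrt\varepsilon\,V. \tag{19}
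$$
For CE we have $\Theta=\Xi^-$. The choice $\Theta^\circ=\Delta^-$ satisfies (19), by Lemma 8(a) and (18).

For TS, note that $\Delta_t^-$ and $\Xi_t^-$ are functions of $M$ and the posterior $p_{t_{k-1}}$. Let $\tilde\Delta_t$ and $\tilde\Xi_t$ be the same functions evaluated at $\tilde M_k$. Then $\Theta=\Xi^--\tilde\Xi$, and we set $\Theta^\circ=\Delta^--\tilde\Delta$.

Given $p_{t_{k-1}}$, the matrices $M$ and $\tilde M_k$ are i.i.d., and $\Delta_t^-$ has mean zero. With Lemma 8(a) and (18), this gives the first, second, and fourth claims in (19).

For the third claim, write $\tilde\Delta_tM=\tilde\Delta_t\tilde M_k+\tilde\Delta_t\Theta_t$. The first term has the same law as $\Delta_t^-M$. The second has Frobenius norm at most $\varepsilon\|\Theta_t\|_F$.

*5) The regret.* Since $\|\Theta_t\|\le2$ and $\|\Theta\|_T\le CV$, (19) implies
$$
\|\Theta M\|_T+\|\Theta^2\|_T\le C\sqrt\varepsilon\,V .
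$$
Lemmas 5(b) and 6(a) then give $\|v+G'x\Theta\|_T\le C\sqrt\varepsilon\,V$. Moreover, by Lemma 6(a), (4), and (19),
$$
\|x\Theta-x^*\Theta^\circ\|_T\le\|x(\Theta-\Theta^\circ)\|_T+\|y\Theta^\circ\|_T\le C\sqrt\varepsilon\,V .
$$

Thus $v$ is within $C\sqrt\varepsilon\,V$ of $-G'x^*\Theta^\circ$ in the norm $\|\cdot\|_T$. Lemma 6(a) also gives $\|x^*\Theta^\circ M\|_T\le C\varepsilon V$. Applying Lemma 5(a) to $\Psi$ and then Lemma 6(b), we conclude that
$$
\mathcal L_T=\|\Psi(0)^{1/2}G'x^*\Theta^\circ\|_T^2+\mathcal O(\sqrt\varepsilon\,V^2)
=\gamma\alpha\,\mathcal E_T+\mathcal O(\sqrt\varepsilon\,V^2).\qquad∎
$$
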